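\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathbb F}
\newcommand{\un}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\tU}{\widetilde U}
\newcommand{\uq}{\underline q}
\newcommand{\jz}{\langle\zeta\rangle}

\title{The value of the information under Moral Hazard\\
with an impatient Agent: a small-noise expansion}
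\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the continuous-time contracting model of Hajjej, Hillairet and Mnif, in which a risk-neutral Principal (``she'') pays a rent and a terminal compensation to a risk-averse Agent (``he''). Their main theorem identifies the second-best value on the condition that a variational inequality has a suitable smooth solution. We assume no such solution, and we determine this value explicitly, up to $O(\sigma^2)$, as the volatility $\sigma$ of the output tends to zero. We suppose that the Agent is strictly more impatient than the Principal, that her discount rate is at most one, and that the data are smooth and non-degenerate near one point. For reservation values $x$ in an explicit interval, which is $(0,\infty)$ in their numerical example, the gap between the first-best and second-best values is
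\[
I_0(x)+d(x)\big(c_1\sigma^{4/3}+c_2\sigma^2\log(1/\sigma)\big)+O(\sigma^2).
\]
Here $I_0(x)>0$, the factor $d(x)$ and the constants $c_1>0$ and $c_2$ are explicit, and $c_1$ involves the first zero of the Airy function. Under the same assumptions we find the Agent's informational rent up to $O(\sigma^2)$.

\medskip
\noindent{\it Keywords}: Moral Hazard, value of information, variational inequality, singular perturbation, Airy function.

\noindent{\it MSC Classification}: 91B43, 93E20, 60G40, 34E15.

\section{Introduction}

A Principal who sees the output of a project, but not the effort behind it, has to expose the Agent to risk in order to make him work. Continuous-time models of this situation go back to Holmstr\"om and Milgrom \cite{HM}. Sannikov \cite{S08} reduced the problem with continuous payments to the control of the Agent's continuation utility. Hajjej, Hillairet and Mnif \cite{HHM} consider a version of this model in which the Agent's discount rate $\lambda$ is at least the Principal's rate $\delta$. They compare two levels of information.
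\begin{itemize}
\item In the first-best case the Principal dictates the effort, and a Lagrange multiplier gives the solution.
\item In the second-best case she observes only the output. The main theorem of \cite{HHM} is a verification theorem. It presupposes a smooth solution of a Hamilton Jacobi Bellman Variational Inequality (HJBVI), a uniform moment bound and a well-posed feedback equation.
\end{itemize}
The difference between the two values is called the value of the information. In \cite{HHM} it is evaluated only numerically.

The closest rigorous work is that of Possama\"i and Touzi \cite{PT}. They characterize the second-best value at a fixed volatility, with unequal discount rates, a compact effort set and a utility of power growth, and they study when the Agent earns an informational rent. Possama\"i and Rossato \cite{PR} add accidents to that model. Bovo, De Angelis and Villeneuve \cite{BDV} prove classical regularity in a finite-horizon model with limited liability. These works describe the value through a nonlinear equation. On the asymptotic side, Sannikov \cite{S08,S13} studies a small common discount rate, for which the first best is approached. Rates of convergence for patient players in discrete time are given by H\"orner and Takahashi \cite{HT} and by Sugaya and Wolitzky \cite{SW}. We know of no earlier small-noise expansion in Sannikov's model with $\lambda>\delta$.

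Our main result, Theorem \ref{main}, replaces the conditional identification of \cite{HHM} by an explicit one for small $\sigma$. It requires $\lambda>\delta$, local smoothness and non-degeneracy, and an inequality which holds whenever $\delta\le1$ (Assumption \ref{A2}). It has three parts.
\begin{itemize}
\item The second-best value, with the stopping option included, is computed up to $O(\sigma^2)$ at every positive reservation value.
\item Below an explicit threshold, the value of the information has a positive limit. The limit is approached at the exact rate $\sigma^{4/3}$, and we also obtain the next term. By contrast, the whole gap is $O(\sigma^2)$ when $\lambda=\delta\le 1$.
\item An Agent with zero reservation value receives the utility $m\sigma^2\log(1/\sigma)+O(\sigma^2)$, with $m$ explicit.
\end{itemize}
The proof rests on a two-sided verification theorem for approximate solutions, Theorem \ref{verif}. It holds for every $\sigma>0$ and needs neither the moment bound nor the feedback equation. We do not address the existence of an exactly optimal contract.

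Several ideas are borrowed. The Legendre transform and the comparison with zero-effort payment plans come from the face-lifting argument of \cite{PT}. Piecewise constant controls are a classical device \cite{K}. The conflict between impatience and incentives in the absence of noise is studied by Opp and Zhu \cite{OZ}. An expansion in $\eps^{2/3}$ and $\eps\log\eps$ with an Airy constant is the known pattern at a fold of a slow--fast system \cite{MR,KS}, and it guided our construction. Vanishing viscosity with a state constraint and an uncontrolled Laplacian is treated by Han and Tu \cite{HTu}, following Lasry and Lions \cite{LL}. Here the diffusion is controlled and degenerate, the boundary is absorbing, and there is an obstacle.

Section 2 sets out the model. Sections 3 and 4 treat the first-best and second-best cases. Section 5 states the expansion, and the Appendix proves the two theorems.

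\section{Formulation of the Principal and Agent problem}

Let $W$ be a Brownian motion with augmented filtration $\ff=(\mathcal F_t)$. An effort $A\ge0$ produces the output
\[
X_t=X_0+\int_0^t\varphi(A_s)ds+\sigma W_t ,
\]
whose augmented filtration is $\ff^X$. A contract consists of a rent $R\ge0$, a stopping time $\tau$ and a terminal payment $\xi\ge0$. The following is Assumption 2.1 of \cite{HHM}. We add $U(\infty)=\infty$, which is implicit there because $U^{-1}$ is used on all of $\R_+$.

\begin{assumption}\label{A1}
The functions $\varphi,h,U:\R_+\to\R_+$ are continuous, increasing and zero at $0$. Moreover:
\begin{itemize}
\item $\varphi$ is $C^2$, strictly concave and bounded, with $\varphi'(0)>0$;
\item $h$ is $C^2$ and strictly convex, with $h'(0)>0$;
\item $U$ is strictly concave and $C^2$ on $(0,\infty)$, with $U'(0+)=U(\infty)=\infty$ and $U'(\infty)=0$;
\item $\lambda\ge\delta>0$.
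\end{itemize}
\end{assumption}

This assumption is in force throughout. We put
\[
\theta=\lambda-\delta,\qquad \eps=\sigma^2/2,\qquad \bar\varphi=\sup\varphi,\qquad \kappa=h'/\varphi' .
\]
The function $\kappa$ increases strictly from $\kappa(0)>0$ to $\infty$, and
\begin{equation}\label{coer}
h(a)=\int_0^a\kappa(t)\varphi'(t)dt\le\bar\varphi\,\kappa(a).
\end{equation}
The unique maximizer of $z\varphi(a)-h(a)$ over $a\ge0$ is $A^*(z)=\kappa^{-1}(z\vee\kappa(0))$.

\medskip\noindent\underline{\it Objective functions.} With terminal terms equal to zero on $\{\tau=\infty\}$,
\begin{align*}
J^{Ag}&=\E\Big[\int_0^\tau e^{-\lambda t}(U(R_t)-h(A_t))dt+e^{-\lambda\tau}U(\xi)\Big],\\
J^{P}&=\E\Big[\int_0^\tau e^{-\delta t}(\varphi(A_t)-R_t)dt-e^{-\delta\tau}\xi\Big].
\end{align*}

\noindent\underline{\it First-best value.} For $x\ge0$, $V^{FB}(x)$ is the supremum of $J^P$ over $\ff$-adapted $(R,\tau,\xi,A)$ for which all these terms are integrable and $J^{Ag}\ge x$. It is finite and does not depend on $\sigma$.

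\medskip\noindent\underline{\it Second-best value.} As in \cite[Section 4.2]{HHM}, we work with the problem whose state is the Agent's continuation utility $Y$. A control is a triplet $(R,Z,\tau)$. The processes $R\ge0$ and $Z$ are $\ff$-progressive, vanish after $\tau$, and satisfy $\int_0^t(R_s+Z_s^2)ds<\infty$ for all $t$. We set $A=A^*(Z)$ and
\begin{equation}\label{state}
dY_t=(\lambda Y_t-U(R_t)+h(A_t))dt+\sigma Z_tdW_t,\qquad Y_0=x,\qquad \xi=U^{-1}(Y_\tau).
\end{equation}
The control is \emph{admissible} if $Y\ge0$ up to $\tau$ and $Y$ really is the continuation utility. This means that, on $\{t<\tau\}$,
\begin{equation}\label{PK}
Y_t=\E\Big[\int_t^\tau e^{-\lambda(s-t)}(U(R_s)-h(A_s))ds+e^{-\lambda(\tau-t)}U(\xi)\,\Big|\,\mathcal F_t\Big],
\end{equation}
each of the three terms being integrable. Condition \eqref{PK} is automatic if $R,Z,\tau$ are bounded. An admissible control is \emph{regular} if $R,Z,\tau,Y$ are bounded, $Z=\kappa(A)\un_{A>0}$, and $\ff^X=\ff$.

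Let $v^{aux}(x)$, $v(x)$ and $v^{reg}(x)$ be the suprema of $J^P$ over admissible, $\ff^X$-adapted admissible, and regular controls respectively. Then
\[
-U^{-1}\le v^{reg}\le v\le v^{aux}\le\bar\varphi/\delta .
\]
In \cite{HHM} the controls also satisfy $Z=\kappa(A)\un_{A>0}$ and some moment conditions. Regular controls meet these requirements. We shall see that $v^{reg}=v^{aux}$, so imposing them changes nothing. The second-best value and the \emph{value of the information} at the reservation value $x$ are
\[
V^{SB}(x)=\sup_{y\ge x}v(y),\qquad I_\sigma(x)=V^{FB}(x)-V^{SB}(x).
\]

\section{The first-best case}

\subsection{The static problem}
Let $\tU(q)=\sup_{r\ge0}\{qU(r)-r\}$. This function vanishes for $q\le0$ and is superlinear at $+\infty$. For $q>0$ put
\[
r(q)=(U')^{-1}(1/q),\qquad a(q)=A^*(1/q),\qquad G(q)=\tU(q)+\sup_{a\ge0}\{\varphi(a)-qh(a)\}.
\]
The two suprema are attained at $r(q)$ and $a(q)$. Hence $G$ is $C^1$, and
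\[
G'(q)=U(r(q))-h(a(q)),\qquad G(q)-qG'(q)=\varphi(a(q))-r(q).
\]
The function $G'$ increases strictly from $-\infty$ to $\infty$. Let $q_0$ be its zero, and set $r_0=r(q_0)$, $a_0=a(q_0)$, $g_0=G(q_0)$. Since $h(a_0)=U(r_0)>0$, we have
\begin{equation}\label{q0}
a_0>0,\qquad \kappa(a_0)=1/q_0,\qquad g_0=\varphi(a_0)-r_0>\tU(q_0)>0.
\end{equation}

\subsection{A benchmark with non-negative continuation utility}
Suppose $\theta>0$. In the perpetual first-best contract of \cite[Proposition 3.1]{HHM}, the Agent's weight decays like $qe^{-\theta t}$. Our benchmark stops this decay at $q_0$. For $q\ge q_0$ let $q_t=qe^{-\theta t}\vee q_0$ and
\[
T(q)=\frac1\theta\log\frac q{q_0},\qquad D(q)=e^{-\delta T(q)}=\Big(\frac{q_0}q\Big)^{\delta/\theta},\qquad
\Phi_0(q)=\int_0^\infty e^{-\delta t}G(q_t)dt .
\]
Direct computation gives $\Phi_0(q_0)=g_0/\delta$ and
\begin{equation}\label{phi0}
\delta\Phi_0+\theta q\Phi_0'=G,\qquad \delta D+\theta qD'=0,\qquad
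\Phi_0'(q)=\int_0^{T(q)}e^{-\lambda t}G'(q_t)dt .
\end{equation}
Thus $\Phi_0$ is $C^2$, and $\theta q\Phi_0''=G'-\lambda\Phi_0'>0$ for $q>q_0$. The function $\Phi_0'$ maps $[q_0,\infty)$ onto $\R_+$. Call its inverse $q(x)$, and set
\[
v_0(x)=\min_{q\ge q_0}\{\Phi_0(q)-qx\}.
\]
For $q=q(x)$, the perpetual plan $(r(q_t),a(q_t))$ gives $x$ to the Agent and $v_0(x)$ to the Principal.

\begin{proposition}\label{FB}
Let $\lambda>\delta$ and $I_0=V^{FB}-v_0$. There is $\Delta>0$ such that $I_0(x)\ge\Delta D(q(x))$ for all $x\ge0$. If in addition
\begin{equation}\label{NS}
(1-\lambda)U(r)\ge(1-\delta)\,rU'(r)\qquad\text{for all }r>0,
\end{equation}
then $V^{FB}(x)=\min_{q>0}\{\int_0^\infty e^{-\delta t}G(qe^{-\theta t})dt-qx\}$.
\end{proposition}

\begin{proof}
The perpetual plan with weight $qe^{-\theta t}$ gives the Agent $\int_0^\infty e^{-\lambda t}G'(qe^{-\theta t})dt$. This is finite and continuous in $q$, because $qh(a(q))\le\bar\varphi$. It is negative at $q_0$ and tends to $\infty$ with $q$, so it takes every value $x\ge0$. At the point $q^*$ where it vanishes, the Principal gets $\int_0^\infty e^{-\delta t}G(q^*e^{-\theta t})dt=g_0/\delta+\Delta$, with $\Delta>0$. Switching from the benchmark to this plan at time $T(q(x))$ proves the first claim.

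Condition \eqref{NS} says that $\delta\tU+\theta q\tU'\le\tU$ on $(0,\infty)$. As $\tU\le G$, integration yields $e^{-\delta\tau}\tU(qe^{-\theta\tau})\le\int_\tau^\infty e^{-\delta t}G(qe^{-\theta t})dt$. Therefore $J^P+qJ^{Ag}\le\int_0^\infty e^{-\delta t}G(qe^{-\theta t})dt$ for every contract, with equality for the perpetual plan above.
\end{proof}

\section{The second-best case}

\subsection{Incentive compatibility}
A regular control is a contract written on the output. Indeed, $\ff^X=\ff$ makes $R,Z,\tau,Y$ non-anticipative functionals of $X$, and
\begin{equation}\label{stateX}
dY_t=\big(\lambda Y_t-U(R_t)-\max_{a\ge0}\{Z_t\varphi(a)-h(a)\}\big)dt+Z_tdX_t .
\end{equation}
Since $\varphi$ is bounded, all efforts give equivalent laws of $X$ on bounded time intervals. So \eqref{stateX} persists under another effort $A'$, which gives the Agent
\[
x+\E\int_0^\tau e^{-\lambda t}\big(Z_t\varphi(A_t')-h(A_t')-\max_{a\ge0}\{Z_t\varphi(a)-h(a)\}\big)dt\le x .
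\]
Hence $A^*(Z)$ is a best response. This is the argument of \cite{S08}.

\subsection{Hamilton Jacobi Bellman Variational Inequality}
Define
\begin{gather*}
\cL^{a,r}w=\eps\kappa(a)^2\un_{a>0}\,w''+(\lambda x-U(r)+h(a))w',\\
H(q,s)=\tU(q)+\sup_{a\ge0}\{\varphi(a)-qh(a)-s\kappa(a)^2\un_{a>0}\},\\
\cH w=\delta w-\sup_{a,r\ge0}\{\cL^{a,r}w+\varphi(a)-r\}=\delta w-\lambda xw'-H(-w',-\eps w'').
\end{gather*}
The HJBVI of \cite{HHM} is $\min\{\cH w,\,w+U^{-1}\}=0$. By \eqref{coer}, $\cH w=-\infty$ wherever $w''>0$. For concave $w$, the symbol $w''$ denotes the pointwise second derivative, which exists almost everywhere.

\begin{theorem}[Verification Theorem]\label{verif}
Suppose Assumption \ref{A1}, and let $\sigma>0$ and $\rho\ge0$.
\begin{enumerate}
\item[(1)] If $w:\R_+\to\R$ is concave, $w\ge-U^{-1}$, and $\cH w\ge-\rho$ a.e., then $v^{aux}\le w+\rho/\delta$.
\item[(2)] Let $0\le b_1<b_2$ and $w\in C^2([b_1,b_2])$. If $\cH w\le\rho$ on $[b_1,b_2]$ and $w(b_i)\le v^{reg}(b_i)$ for $i=1,2$, then $v^{reg}\ge w-\rho/\delta$ on $[b_1,b_2]$.
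\item[(3)] We have $v^{reg}=v=v^{aux}$. This function is the smallest one that satisfies the hypotheses of (1) with $\rho=0$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pfverif}. The identification of the value in \cite[Sections 4.2--4.3]{HHM} follows with no condition on growth, moments, the feedback equation or the sign of the effort.

\begin{corollary}\label{cor}
Let $\hat b>0$ and $w\in C(\R_+)\cap C^1((0,\infty))\cap C^2((0,\hat b))$. Suppose $w\ge-U^{-1}$, with equality at $0$ and on $[\hat b,\infty)$. If $\cH w=0$ on $(0,\hat b)$ and $\cH w\ge0$ on $(\hat b,\infty)$, then $w=v=v^{aux}$.
\end{corollary}

\begin{proof}
We have $w''\le0$ off $\hat b$, so $w$ is concave and (1) applies. For $\eta>0$, apply (2) to $w-\eta$, with $b_1>0$ close to $0$ and $b_2<\hat b$ close to $\hat b$.
\end{proof}

\begin{remark}
Differentiability at $\hat b$ is not listed in \cite{HHM}, but the It\^o formula used there needs it. Two further points explain why we cannot use the theorem of \cite{HHM} as it stands.

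First, it assumes that $\E[e^{-\delta\tau}U^{-1}(Y_\tau)]$ is bounded over all controls. This fails for every $x>0$: the control $R=Z=0$, $\tau=n$ gives $e^{-\delta n}U^{-1}(xe^{\lambda n})\to\infty$.

Second, the choice $a=0$, $r=U^{-1}(x)$ gives $\cH(-U^{-1})(x)\le(1-\delta)r-(1-\lambda)U(r)/U'(r)$. In the numerical example of \cite{HHM} this is negative for all $x>0$. For those data, no function of the form required in Corollary \ref{cor} exists.
\end{remark}

\section{The value of the information}

\begin{assumption}\label{A2}
\begin{enumerate}
\item[(a)] $\lambda>\delta$.
\item[(b)] $U$ is $C^4$ near $r_0$, the functions $\varphi$ and $h$ are $C^4$ near $a_0$, and $U''(r_0)<0<\kappa'(a_0)$.
\item[(c)] $\delta\tU(q_0)<g_0$. By \eqref{q0}, this holds whenever $\delta\le1$.
\end{enumerate}
\end{assumption}

Under (b), $G$ is $C^4$ near $q_0$ and $g_2:=G''(q_0)>0$. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Put
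\[
k=\frac1{g_2q_0^2},\qquad \gamma=\frac2{q_0}+\frac{G'''(q_0)}{3g_2},\qquad m=\min_{a>0}\frac{\kappa(a)^2}{h(a)} .
\]
The minimum exists and is positive by \eqref{coer}. Define
\begin{gather*}
c_1=\frac\omega\delta\Big(\frac{\theta^2k}2\Big)^{1/3},\qquad
c_2=\frac{\theta q_0}\delta\Big(m+\frac23\gamma k\Big)+\frac k3,\\
\Lambda=c_1\sigma^{4/3}+c_2\,\sigma^2\log(1/\sigma).
\end{gather*}
The stopping option enters through
\[
M(q)=\max_{q_0\le t\le q}\frac{\tU(t)-\Phi_0(t)}{D(t)},\qquad
\hat x=\sup\{\Phi_0'(q):M(q)<0\}.
\]
By (c), $M(q_0)<0$, so $\hat x\in(0,\infty]$. Under \eqref{NS} the quotient defining $M$ is non-increasing, by \eqref{phi0}, and then $\hat x=\infty$.

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2}, and let $\sigma\to0$.
\begin{enumerate}
\item[(1)] Uniformly on compact subsets of $(0,\infty)$, we have $V^{SB}=v=v^{aux}$ for small $\sigma$, and
\[
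V^{SB}(x)=\min_{q\ge q_0}\big\{\Phi_0(q)+D(q)\max(M(q),-\Lambda)-qx\big\}+O(\sigma^2).
\]
\item[(2)] Uniformly on compact subsets of $(0,\hat x)$,
\[
I_\sigma(x)=I_0(x)+D(q(x))\big(c_1\sigma^{4/3}+c_2\,\sigma^2\log(1/\sigma)\big)+O(\sigma^2),
\]
where $I_0(x)>0$ is defined in Proposition \ref{FB}.
\item[(3)] For small $\sigma$, $v$ attains its maximum. Every maximizer, that is, the Agent's informational rent, equals $m\sigma^2\log(1/\sigma)+O(\sigma^2)$. Moreover,
\[
I_\sigma(0)=I_0(0)+c_1\sigma^{4/3}+\big(c_2+q_0m+k/3\big)\sigma^2\log(1/\sigma)+O(\sigma^2).
\]
\end{enumerate}
\end{theorem}

The proof is in Sections \ref{lemmas} and \ref{pfmain}. Here is an informal reading. The limit $I_0$ is positive because the first-best contract drives an impatient Agent to a negative continuation utility. In the second-best case he can always secure zero by shirking. The Principal therefore keeps him at a small distance $y$ from zero. Impatience makes this cost an amount of order $y$. Avoiding zero takes a drift of order $\sigma^2/y$, which costs an amount of order $\sigma^4/y^2$. The two costs balance at $y\asymp\sigma^{4/3}$.

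The next result shows that Assumption \ref{A2}(a) cannot be dropped. Its order is the one expected from the patient limit \cite{S08,S13}.

\begin{proposition}
If $\lambda=\delta\le1$ and $x>0$, then $0\le I_\sigma(x)\le C(x)\sigma^2$.
\end{proposition}

\begin{proof}
Regular controls are available in the first-best problem, so $I_\sigma\ge0$. Choose $q$ with $G'(q)=\delta x$. Put $a=a(q)$, $r_y=U^{-1}(\delta y+h(a))$ and $w(y)=(\varphi(a)-r_y)/\delta-L(y-x)^2$. Since $\tU\le G/\delta$, every contract satisfies $J^P+qJ^{Ag}\le G(q)/\delta$. Hence $V^{FB}(x)\le w(x)$. Fix $L$ so large that $w\le-U^{-1}$ at $x/2$ and $2x$. The pair $(a,r_y)$ has zero drift at $y$, so $\cH w\le C\sigma^2$ on $[x/2,2x]$. Now apply Theorem \ref{verif}(2).
\end{proof}

\begin{example}
The data of \cite[Section 5]{HHM} are $\varphi(a)=3(1-e^{-a/10})$, $h(a)=e^{a/10}-1$, $U(r)=r^{1/4}$, $\delta=0.08$ and $\lambda=0.2$. They satisfy Assumption \ref{A2} and \eqref{NS}. So $\hat x=\infty$, and Proposition \ref{FB} gives $I_0$. For $q\le3$ we have $G'(q)=(q/4)^{1/3}+1-(3/q)^{1/2}$. The formulas give
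\[
m=256/243,\qquad q_0\approx1.101,\qquad c_1\approx5.39,\qquad c_2\approx3.39 .
\]
The expansion is asymptotic, and we claim no accuracy at the value $\sigma=1.85$ used there.
\end{example}

\section{Appendix}

\subsection{Proof of Theorem \ref{verif}}\label{pfverif}

\noindent{\bf Part (1).} Let $w'$ be the left derivative, and set $w''=0$ where it does not exist. Taking $a=0$ and using left continuity, we get
\begin{equation}\label{zero}
(\lambda y-U(r))w'(y)-\delta w(y)\le r+\rho\qquad\text{for all }y>0,\ r\ge0 .
\end{equation}

\noindent\underline{First step: deterministic payments.} Take a measurable function $r_t\ge0$, a date $T\in[0,\infty]$ and $c\ge0$. Suppose that $y_0=\int_0^Te^{-\lambda t}U(r_t)dt+e^{-\lambda T}U(c)$ is finite. We claim that
\begin{equation}\label{det}
w(y_0)\ge-\int_0^Te^{-\delta t}r_tdt-e^{-\delta T}c-\rho/\delta .
\end{equation}
If $T<\infty$ and $c>0$, the solution of $\dot y=\lambda y-U(r_t)$ started at $y_0$ stays positive and ends at $U(c)$. Integrating \eqref{zero} along it against $e^{-\delta t}$, and using $w(U(c))\ge-c$, gives \eqref{det}. If $y_0=0$, the claim follows from $w(0)\ge0$. The remaining cases follow by letting $c\downarrow0$ and then $T\uparrow\infty$, since $w$ is continuous on $(0,\infty)$.

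\medskip\noindent\underline{Second step: no effort after $Y$ reaches zero.} Fix an admissible control with $J^P>-\infty$. On any bounded time interval, Girsanov's theorem gives an equivalent probability under which $(X-X_0)/\sigma$ is an $\ff$-Brownian motion. Equation \eqref{stateX} holds, and the maximum in it is non-negative. So, under this probability, $e^{-\lambda t}Y_t$ stopped at $\tau$ is a non-negative supermartingale. It stays at zero after its first zero $\nu$. Hence $Z=A=0$ a.e.\ after $\nu$. In particular $v^{aux}(0)\le0\le w(0)$.

\medskip\noindent\underline{Third step: the estimate for $x>0$.} Let $\tau_n$ be the minimum of $\tau$, of $n$, of the exit time of $Y$ from $(1/n,n)$, and of the time at which $\int_0^tZ_s^2ds$ reaches $n$. We use the It\^o--Tanaka and occupation time formulas \cite[Chapter VI]{RY}. The singular part of the second derivative of $w$ is non-positive. When $A_t>0$ we have $Z_t=\kappa(A_t)>0$, so $Y_t$ avoids any given null set at almost all such times, and $\cH w(Y_t)\ge-\rho$. When $A_t=0$ we use \eqref{zero} and $w''\le0$. This gives
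\begin{equation}\label{ito}
w(x)\ge\E\Big[\int_0^{\tau_n}e^{-\delta t}(\varphi(A_t)-R_t-\rho)dt+e^{-\delta\tau_n}w(Y_{\tau_n})\Big].
\end{equation}
Consider the utility and the cost of the remaining payments:
\[
\hat Y=\int_{\tau_n}^\tau e^{-\lambda(t-\tau_n)}U(R_t)dt+e^{-\lambda(\tau-\tau_n)}U(\xi),\qquad
\hat C=\int_{\tau_n}^\tau e^{-\delta(t-\tau_n)}R_tdt+e^{-\delta(\tau-\tau_n)}\xi .
\]
By \eqref{det}, $w(\hat Y)\ge-\hat C-\rho/\delta$ path by path. By \eqref{PK} and optional sampling, $0<Y_{\tau_n}\le\bar Y:=\E[\hat Y|\mathcal F_{\tau_n}]$. Concavity and Jensen's inequality then give
\[
w(Y_{\tau_n})\ge\min\{w(0),w(\bar Y)\}\ge-\E[\hat C|\mathcal F_{\tau_n}]-\rho/\delta .
\]
Inserting this in \eqref{ito}, we obtain $w(x)+\rho/\delta\ge J^P-\E\int_{\tau_n}^\tau e^{-\delta t}\varphi(A_t)dt$. Since $\tau_n\uparrow\tau\wedge\nu$, the last term tends to zero by the second step.

\medskip\noindent{\bf Part (2).} Fix $\eta>0$. By continuity and compactness, there are $d>0$ and a Borel map $x\mapsto(a_x,r_x)$ with finitely many values such that
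\[
\delta w(y)-\cL^{a_x,r_x}w(y)-\varphi(a_x)+r_x\le\rho+\eta
\qquad\text{for }x,y\in[b_1,b_2],\ |y-x|\le d .
\]
Starting from $x$, use $R=r_x$ and $Z=\kappa(a_x)\un_{a_x>0}$ until $Y$ has moved by $d$. Then update the pair, and repeat until the time $\nu$ at which $Y$ reaches $\{b_1,b_2\}$. The coefficients are bounded, so the updates do not accumulate. If $\nu<n$ and $Y_\nu=b_i$, continue with a regular control from $b_i$ whose payoff is at least $w(b_i)-\eta$. Otherwise stop at time $n$.

Between two updates the effort is a constant known at the first of them. So the increments of $W$, the process $Y$ and the next update can all be read from $X$. After $\nu$, the increments of $W$ can be read from $X$ because the continuation is regular. Thus $\ff^X=\ff$, and the whole control is regular. By It\^o's formula its payoff is at least $w(x)-(\rho+\eta)/\delta-\eta-Ce^{-\delta n}$. Let $n\to\infty$ and then $\eta\to0$.

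\medskip\noindent{\bf Part (3).} Write $f=v^{reg}$. Let $w$ be the chord of $f$ over $[b_1,b_2]$ minus $\eta(x-b_1)(b_2-x)$. Then $w''>0$, so $\cH w=-\infty$, and (2) gives $w\le f$. Letting $\eta\to0$ shows that $f$ is concave.

Suppose that $\cH f(x)<0$ at a point $x>0$ where $f$ is twice differentiable. Some fixed pair $(a,r)$ then gives a strict inequality. Put
\[
w(y)=f(x)+f'(x)(y-x)+\tfrac12(f''(x)-4\eta)(y-x)^2+\eta d^2 .
\]
For small $\eta$ and then small $d$, we have $\cH w\le0$ on $[x-d,x+d]$ and $w\le f$ at the endpoints. As $w(x)>f(x)$, this contradicts (2). So $f$ satisfies the hypotheses of (1) with $\rho=0$. Part (1) now gives both $v^{aux}\le f$ and minimality.\qed

\subsection{Two lemmas}\label{lemmas}

From now on Assumption \ref{A2} holds. For $q,E\in\R$ set
\begin{align*}
H^+(q,s)&=\tU(q)+\sup_{a\ge0}\{\varphi(a)-qh(a)-s\kappa(a)^2\},\\
S(q,E)&=\sup_{a\ge0}\frac{\tU(q)+\varphi(a)-qh(a)-E}{\kappa(a)^2}.
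\end{align*}
Note that $H=\max(\tU,H^+)$.

\begin{lemma}\label{ham}
\begin{enumerate}
\item[(a)] $S$ is locally Lipschitz, and non-increasing in $E$. We have $S(q,E)\ge q_0^2(g_0-E)$, and $S(q,g_0)>0$ for $q\ne q_0$. For $s>0$, $S(q,E)=s$ if and only if $H^+(q,s)=E$.
\item[(b)] For $q\le0$, $S(q,E)=|q|/m+O(1+|E|)$.
\item[(c)] For $q>0$ and $s\ge0$, $G(q)-s/q^2\le H(q,s)\le G(q)$.
\item[(d)] Uniformly for $q$ near $q_0$, $s\ge0$ and $E<G(q)$, both $H(q,s)$ and $H^+(q,s)$ equal $G(q)-s/q^2+O(s^2)$, and
\[
\frac1{S(q,E)}=\frac1{q^2(G(q)-E)}+O(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{coer}, the quotient in $S$ tends to $0$ as $a\to\infty$. So $S$ is finite and convex, hence locally Lipschitz. The suprema in $S$ and $H^+$ are attained when $S>0$ and $s>0$ respectively, which gives the equivalence. At $a=a_0$ the numerator equals $g_0-E+[\tU(q)-qU(r_0)+r_0]$. The bracket is non-negative and vanishes only at $q_0$. This proves (a). Part (b) holds because $\varphi$ and $1/\kappa$ are bounded. For (c), take $a=a(q)$ and note that $\kappa(a(q))=1/q$ when $a(q)>0$.

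In (d) we have $a(q)>0$, so $H\ge H^+\ge G-s/q^2$. No effort above $a(q)$ does better than $a(q)$. Let $a=a(q)-t$ with $0\le t\le a(q)$. Since $\kappa$ is increasing and $\kappa'>0$ near $a_0$, the loss in $\varphi-qh$ is
\[
q\int_a^{a(q)}\varphi'(b)\big(\kappa(a(q))-\kappa(b)\big)db\ge ct^2 .
\]
The gain is $s(q^{-2}-\kappa(a)^2\un_{a>0})\le Cst$. Hence $H\le G-s/q^2+Cs^2$. Finally, $q^2(G-E)\le S\le(G-E)/\kappa(0)^2$. The identity $E=H^+(q,S)$ then gives $S\le q^2(G-E)+C(G-E)^2$, and the last claim follows.
\end{proof}

We write $\jz=\sqrt{1+\zeta^2}$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\begin{lemma}\label{airy}
The map $-\mathrm{Ai}'/\mathrm{Ai}$ is an increasing bijection from $(-\omega,\infty)$ onto $\R$. Its inverse $P$ satisfies
\[
N(\zeta):=\zeta^2-P(\zeta)=1/P'(\zeta)>0 .
\]
For $\zeta\ge0$, $N\asymp\jz^{-1}$, $N=\frac1{2(1+\zeta)}+O(\jz^{-2})$ and $N'=O(\jz^{-2})$. For $\zeta\le0$, $P+\omega\asymp\jz^{-1}$ and $P+\omega=\frac1{1+|\zeta|}+O(\jz^{-2})$.
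\end{lemma}

\begin{proof}
Let $\zeta(y)=-\mathrm{Ai}'(y)/\mathrm{Ai}(y)$. From $\mathrm{Ai}''=y\,\mathrm{Ai}$ we get
\[
\zeta'=\zeta^2-y=\mathrm{Ai}(y)^{-2}\int_y^\infty\mathrm{Ai}(t)^2dt>0 .
\]
The zero $-\omega$ is simple, so $\zeta=-1/(y+\omega)+O(1)$ near it. The classical expansions \cite[\S9.7]{DLMF} give $\zeta=\sqrt y+\frac1{4y}+O(y^{-5/2})$ as $y\to\infty$. Hence $N=\frac1{2\zeta}+O(\zeta^{-4})$ and $N'=2\zeta-1/N=O(\zeta^{-2})$ as $\zeta\to\infty$. All the claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

We shall estimate the convex function
\[
v^*(q)=\sup_{y\ge0}\{v(y)+qy\}.
\]
If $\Phi$ is $C^2$ with $\Phi''>0$, the formula $w(\Phi'(q))=\Phi(q)-q\Phi'(q)$ defines a $C^2$ function $w$. At $x=\Phi'(q)$ it satisfies $w'=-q$, $w''=-1/\Phi''$ and
\begin{equation}\label{res}
\cH w(x)=\cR(q):=\delta\Phi+\theta q\Phi'-H(q,\eps/\Phi'').
\end{equation}
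The first three steps construct $\Phi$ with a small residual $\cR$. The next three compare it with $v^*$.

Define $\ell,\mu>0$ by $\ell\mu=k\sigma^2$ and $\theta q_0\ell=g_2\mu^2/2$. Then
\begin{equation}\label{scales}
\mu^3\asymp\eps,\qquad \ell\asymp\mu^2,\qquad
\frac{\eps\mu}{\ell q_0^2}=\theta q_0\ell=\Big(\frac{\theta^2k}2\Big)^{1/3}\sigma^{4/3}.
\end{equation}
We write $p=q-q_0$ and $\zeta=p/\mu$. For a fixed real parameter $j$, put
\[
x_c=\omega\ell+\gamma\ell\mu\log(1/\mu)+m\eps\log(1/\eps)+j\eps .
\]
Then $x_c/\ell\to\omega$, and by the definition of $c_1$ and $c_2$,
\begin{equation}\label{Lam}
\Lambda=\frac{\theta q_0x_c}\delta+\frac{\ell\mu}2\log\frac1\mu+O((1+|j|)\eps).
\end{equation}
Fix $Q>q_0+1$. Fix also $0<\eta<\min(q_0,1)/2$ with $\delta\tU(q_0+\eta)<g_0$, and small enough for the local expansions below. In the first three steps, $\eta$ and the implied constants do not depend on $j$, although the required smallness of $\sigma$ may.

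\medskip\noindent\underline{First step: the region $q\ge q_0$.} Let $u(q)=\theta q_0\ell N(\zeta)$. By Lemma \ref{airy},
\begin{equation}\label{u}
0<u\le C\eps/(\mu+p),\qquad |u'|\le C\eps/(\mu+p)^2 .
\end{equation}
Define $\Phi$ on $[q_0,\infty)$ by
\begin{equation}\label{right}
\delta\Phi+\theta q\Phi'=G-u,\qquad \delta\Phi(q_0)=g_0-\theta q_0x_c .
\end{equation}
Since $N(0)=-P(0)$, we have $\Phi'(q_0)=x_c+\ell P(0)\asymp\mu^2$. On $[q_0,Q+3]$, by \eqref{phi0}, \eqref{u} and Lemma \ref{airy},
\[
\frac{\Phi_0-\Phi}{D}=\frac{\theta q_0x_c}\delta+\int_{q_0}^q\frac{u(t)\,dt}{\theta tD(t)}
=\frac{\theta q_0x_c}\delta+\frac{\ell\mu}2\log(1+\zeta)+O(\eps).
\]
So $\Phi-\Phi_0=O(\mu^2)$ there, and \eqref{right} gives $\Phi'-\Phi_0'=O(\mu^2)$. Differentiating \eqref{right}, we get
\begin{equation}\label{second}
\theta q\Phi''=\theta q\Phi_0''-u'+O(\mu^2).
\end{equation}
Consequently, on compact subsets of $(q_0,Q+3]$,
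\begin{equation}\label{outer}
\Phi=\Phi_0-\Lambda D+O((1+|j|)\eps),\qquad \Phi\to\Phi_0\ \text{in }C^2 .
\end{equation}

We claim that $\Phi''>0$ and $\cR=O(\eps)$ on $[q_0,Q+3]$. For $p\ge\eta$, this follows from \eqref{u}, \eqref{outer} and Lemma \ref{ham}(c). For $0\le p\le\eta$, we have $\theta q\Phi_0''=g_2p+O(p^2)$ and $u'=g_2p-g_2\mu P'(\zeta)/2$. Since $\mu P'(\zeta)\asymp\mu+p$, equation \eqref{second} gives
\[
\Phi''=\frac\ell\mu P'(\zeta)\big(1+O(\mu+p)\big)>0 .
\]
By \eqref{scales}, $s:=\eps/\Phi''=q_0^2u\,(1+O(\mu+p))$. Hence $s/q^2=u+O(\eps)$ and $s^2=O(\mu^4)$. Lemma \ref{ham}(d) completes the proof of the claim.

\medskip\noindent\underline{Second step: the region $q_0-\eta\le q\le q_0$.} Put
\[
\rho_0=g_0-u(q_0)-H^+\big(q_0,\eps/\Phi''(q_0)\big).
\]
The last computation shows that $\rho_0=O(\eps)$. Continue $\Phi$ to the left of $q_0$, with the same values of $\Phi(q_0)$ and $\Phi'(q_0)$, by solving
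\begin{equation}\label{left}
\Phi''=\frac{\eps}{S(q,E)},\qquad E=E(q):=\delta\Phi+\theta q\Phi'-\rho_0 .
\end{equation}
By Lemma \ref{ham}(a), the choice of $\rho_0$ makes $\Phi$ of class $C^2$ across $q_0$. As long as $\Phi'\ge0$, we have $\Phi\le\Phi(q_0)$ and $q\Phi'\le q_0\Phi'(q_0)$. Therefore
\begin{equation}\label{apriori}
0\le\Phi'\le C\mu^2,\qquad g_0-C\mu^2(1+|q|)\le E\le E(q_0)\le g_0-c\mu^2 .
\end{equation}
In particular $S(q,E)\ge cq_0^2\mu^2$. So the solution exists, with $\Phi''>0$, down to the first zero $\uq\ge-\infty$ of $\Phi'$. Between $\uq$ and $q_0$, Lemma \ref{ham}(a) gives
\begin{equation}\label{resleft}
\cR=\rho_0-(\tU-E)^+ .
\end{equation}

Now let $-\eta\le p\le0$ and $q\ge\uq$, and write $\Phi'=x_c+\ell y(\zeta)$. Then $y(0)=P(0)$ and $-C\le y\le P(0)<0$, so $\zeta^2-y\asymp\jz^2$. By \eqref{apriori} and Taylor's formula,
\[
E=g_0+\theta q_0\ell\,y+O(\mu^3\jz),\qquad
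G=g_0+\theta q_0\ell\,\zeta^2\Big(1+\frac{G'''(q_0)}{3g_2}p+O(p^2)\Big).
\]
With \eqref{scales} and the definition of $\gamma$, this yields
\[
q^2(G-E)=\frac{\eps\mu}\ell(\zeta^2-y)\big(1+\gamma p+O(\mu\jz^{-1}+p^2)\big).
\]
Since $y'=\eps\mu/(\ell S)$, Lemma \ref{ham}(d) gives
\[
y'=\frac1{\zeta^2-y}-\gamma\mu\frac\zeta{\jz^2}+O(\mu\jz^{-3}+\mu^2).
\]
Recall that $P'=1/(\zeta^2-P)$. The function $z=y-P+\gamma\mu\log\jz$ therefore satisfies $z(0)=0$ and
\[
|z'|\le C\jz^{-4}|z|+C\mu\jz^{-3}+C\mu^2 .
\]
The interval has length at most $\eta/\mu$, so Gronwall's lemma gives $z=O(\mu)$. That is,
\begin{equation}\label{inner}
\Phi'=m\eps\log(1/\eps)+j\eps+\ell(P(\zeta)+\omega)-\gamma\ell\mu\log(\mu\jz)+O(\eps).
\end{equation}
With $t=\mu\jz\le1$, the third and fourth terms add up to at least $\ell\mu(c/t-\gamma\log t)\ge-C\eps$. So the right side of \eqref{inner} is positive for small $\sigma$. Hence $\uq<q_0-\eta$, and \eqref{inner} holds on all of $[q_0-\eta,q_0]$.

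\medskip\noindent\underline{Third step: the region $q\le q_0-\eta$.} Let $\max(\uq,-\eps^{-2})\le q\le q_0-\eta$. For large $|q|$ we use Lemma \ref{ham}(b) and \eqref{apriori}. For bounded $q$ we use $S(q,E)\ge S(q,g_0)\ge c$. In both cases,
\begin{equation}\label{wall2}
\Phi''=\frac{m\eps}{1+|q|}\Big(1+O\Big(\frac1{1+|q|}+\mu^2\Big)\Big).
\end{equation}
Integrating from $q_0-\eta$, where \eqref{inner} applies, and using $\mu^2\log(1/\eps)\to0$, we find
\begin{equation}\label{wall}
\Phi'=\eps\big[\,j-m\log(\eps(1+|q|))+O(1)\big].
\end{equation}
The right side is negative at $q=-\eps^{-2}$. Hence $\uq>-\eps^{-2}$, and $\Phi'(\uq)=0$ gives $-\eps\uq\asymp e^{j/m}$. By \eqref{wall2},
\[
B:=\int_{\uq}^0|q|\Phi''(q)dq\asymp e^{j/m}.
\]
Integration by parts gives $\Phi(\uq)=\Phi(0)-B$. Also $|q|\Phi'(q)\le B$ on $[\uq,0]$, and $\Phi(0)=g_0/\delta+o(1)$. We now fix two values of $j$, independent of $\sigma$.
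\begin{itemize}
\item The value $j_{\rm low}$ is so large that $\Phi(\uq)<0$. By the first step and \eqref{resleft}, $\cR\le C\eps$ on $[\uq,Q+3]$.
\item The value $j_{\rm up}$ is so negative that $\lambda B\le g_0/2$. On $[\uq,0]$ we then have $\Phi>0=\tU$ and $E\ge g_0/2-o(1)>\tU$. On $[0,q_0]$ we have $E=g_0+o(1)>\tU$, by \eqref{q0}. On $[0,q_0+\eta]$ we have $\Phi\ge\Phi(0)>\tU$, by the choice of $\eta$. Thus $\Phi>\tU$ and $\cR=O(\eps)$ on $[\uq,q_0+\eta]$.
\end{itemize}
From here on, constants may depend on these two values. For either of them, integration of \eqref{inner} and \eqref{wall} gives, for $-1\le q\le q_0/2$,
\[
\Phi(q_0)-\Phi(q)=(q_0-q)m\eps\log(1/\eps)+\ell\mu\log(1/\mu)+O(\eps).
\]
By \eqref{Lam} and \eqref{right}, this means that on the same interval
\begin{equation}\label{nearzero}
\Phi(q)=g_0/\delta-\Lambda-\big((q_0-q)m+k/3\big)\sigma^2\log(1/\sigma)+O(\eps).
\end{equation}

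\medskip\noindent\underline{Fourth step: upper bound.} Take $j=j_{\rm up}$. Set $\hat\Phi=\Phi$ on $[\uq,q_0]$, and for $q\ge q_0$ set
\[
\hat\Phi=\Phi+nD,\qquad n(q)=\max_{q_0\le t\le q}\frac{(\tU(t)-\Phi(t))^+}{D(t)} .
\]
Then $\hat\Phi\ge\max(\Phi,\tU)$, and $\hat\Phi=\Phi$ on $[\uq,q_0+\eta]$. Define
\[
w(x)=\min_{q\ge\uq}\{\hat\Phi(q)-qx\},\qquad x\ge0 .
\]
The minimum exists because $\tU$ is superlinear. The function $w$ is concave, and $w\ge-U^{-1}$ because $\hat\Phi\ge\tU$. We check that $\cH w\ge-C\eps$ a.e.

Let $b=\Phi'(q_0+\eta)$. At any $q\ge q_0+\eta$ with $\Phi'(q)=b$, \eqref{right} and \eqref{u} give
\[
\theta q\Phi''(q)\ge G'(q_0+\eta)-\lambda b-C\eps .
\]
The right side tends to $\theta(q_0+\eta)\Phi_0''(q_0+\eta)>0$. Hence $\Phi'>b$ on $(q_0+\eta,\infty)$. For $x<b$ the minimizer is therefore the solution of $\Phi'(q)=x$, and \eqref{res} gives $\cH w(x)=O(\eps)$.

Let $x>b$ be a point where $w$ is twice differentiable. A minimizer $q$ satisfies $q\ge q_0+\eta$ and $w'(x)=-q$. Since $n$ is non-decreasing, $q$ also minimizes $t\mapsto\Phi(t)+n(q)D(t)-tx$ on $[q_0,q]$. So $x\ge\Phi'(q)+n(q)D'(q)$. By \eqref{phi0} and \eqref{right},
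\[
\delta w(x)+\lambda xq=\delta\hat\Phi(q)+\theta qx\ge G(q)-u(q).
\]
As $H\le G$, we get $\cH w(x)\ge-u(q)\ge-C\eps$.

Theorem \ref{verif}(1) now gives $v\le w+C\eps$, and so
\begin{equation}\label{upper}
v^*\le\hat\Phi+C\eps\qquad\text{on }[\uq,\infty).
\end{equation}
On $[q_0,q_0+\eta]$ we have $n=0$ and $M\le-c$. Together with \eqref{outer}, this gives $n=(M+\Lambda)^++O(\eps)$ on $[q_0,Q]$. Hence, on compact subsets of $(q_0,Q]$,
\begin{equation}\label{Psi}
\hat\Phi=\Psi_\Lambda+O(\eps),\qquad \Psi_\Lambda:=\Phi_0+D\max(M,-\Lambda).
\end{equation}

\medskip\noindent\underline{Fifth step: lower bound from $\Phi$.} Take $j=j_{\rm low}$, and let $w$ be associated with $\Phi$ as in \eqref{res}. Put $x_i=\Phi_0'(Q+i)$ for $i=1,2$. For small $\sigma$ we have $\Phi'(Q)<x_1<x_2<\Phi'(Q+3)$. Moreover $w$ is bounded in $C^2([x_1,x_2])$, uniformly in $\sigma$. Let $\chi(x)=L((x-x_1)^+)^3$, with $L$ fixed so large that $w-\chi\le-U^{-1}$ at $x_2$. The same inequality holds at $0$, because $w(0)=\Phi(\uq)<0$.

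On $[0,x_1]$ we have $\cH(w-\chi)=\cR\le C\eps$. On $[x_1,x_2]$, use the pair $(a(q),r(q))$ with $q=-w'(x)$. It gives
\[
\cH(w-\chi)\le-u(q)-\delta\chi+(\lambda x-G'(q))\chi'+C\eps\le C\eps ,
\]
since $\lambda x-G'(q)=-\theta q\Phi_0''(q)+o(1)<0$. By Theorem \ref{verif}(2), $v\ge w-C\eps$ on $[0,x_1]$. Thus
\begin{equation}\label{lower}
v^*\ge\Phi-C\eps\qquad\text{on }[\uq,Q].
\end{equation}

\medskip\noindent\underline{Sixth step: lower bound from stopping.} Let $q\in[q_0,Q]$, let $t^*$ attain $M(q)$, and put $T=\theta^{-1}\log(q/t^*)$. Consider the deterministic plan $R_t=r(q_t)$, $A_t=a(q_t)$, stopped at $T$ with the payment $r(t^*)$. Let $J_0$ be its payoff for the Principal and $y_t$ its continuation utility for the Agent. Then
\[
J_0+qy_0=\int_0^Te^{-\delta t}G(q_t)dt+e^{-\delta T}\tU(t^*)=\Phi_0(q)+D(q)M(q).
\]
Since $G'(q_t)\ge0$, we have $2c\le y_t\le C$, where $2c=e^{-\lambda T(Q)}U(r_0)$.

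Start from $y_0$, and use the same rent together with $Z_t=\kappa(A_t)\un_{A_t>0}\le1/q_0$. Up to stopping,
\[
Y_t=y_t+\sigma\beta_t,\qquad \beta_t=\int_0^te^{\lambda(t-s)}\kappa(A_s)\un_{A_s>0}\,dW_s .
\]
Stop at $\tau=T\wedge\inf\{t:\sigma|\beta_t|\ge c\}$. The effort is deterministic up to $\tau$, so this control is regular. Doob's inequality gives $\mathbb P(\tau<T)=O(\sigma^4)$. As $\E\beta_T=0$, it follows that $\E[\sigma\beta_T\un_{\tau=T}]=O(\sigma^3)$. A second-order expansion of $U^{-1}$ at $y_T$ now gives $J^P\ge J_0-C\sigma^2$. Therefore
\begin{equation}\label{stop}
v^*\ge\Phi_0+DM-C\eps\qquad\text{on }[q_0,Q].
\end{equation}

\medskip\noindent\underline{Seventh step: conclusion.} Since $Q$ is arbitrary, \eqref{outer} and \eqref{upper}--\eqref{stop} give
\begin{equation}\label{dual}
v^*=\Psi_\Lambda+O(\sigma^2)\qquad\text{locally uniformly on }(q_0,\infty).
\end{equation}
Also $|\Psi_\Lambda-\Psi_0|\le\Lambda$ on $[q_0,\infty)$. So $\Psi_0$ is convex, being a limit of convex functions. It equals $\Phi_0$ near $q_0$, where its slope tends to $0$. It is superlinear because $\Psi_0\ge\tU$.

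Let $K\subset(0,\infty)$ be compact. Choose $q_0<q_1<q_2<q_3<q_4$ such that the mean slope of $\Psi_0$ is less than $\min K$ on $[q_1,q_2]$ and greater than $\max K$ on $[q_3,q_4]$. For small $\sigma$ and $x\in K$, the minimizers of $v^*(q)-qx$ lie in $[q_1,q_4]$, by convexity and \eqref{dual}. So do those of $\Psi_\Lambda(q)-qx$, by convexity of $\Psi_0$ and uniform convergence.

The function $v$ is concave, so it has a supergradient $-q$ at $x$. This $q$ minimizes $v^*(q)-qx$, and the minimum is $v(x)$. As $q>0$, we get $V^{SB}(x)=v(x)$. Part (1) now follows from \eqref{dual}.

If $K\subset(0,\hat x)$, we can choose $q_4$ with $M(q_4)<0$. Then $\Psi_\Lambda=\Phi_0-\Lambda D$ on $[q_1,q_4]$ for small $\sigma$. On this interval $\Phi_0''\ge c$ and $D$ is Lipschitz. So the minimum in (1) equals $v_0(x)-\Lambda D(q(x))+O(\Lambda^2)$. Since $\Lambda^2=O(\sigma^{8/3})$, part (2) follows.

Finally, \eqref{upper} and \eqref{lower} show that $v^*$ has the expansion \eqref{nearzero} on $[-1,q_0/2]$. As $V^{SB}(0)=v^*(0)$ and $v_0(0)=g_0/\delta$, this gives the formula for $I_\sigma(0)$. Suppose that $v(x)\ge v^*(0)-\sigma^2$. Then $qx\le v^*(q)-v^*(0)+\sigma^2$ for every $q$. Taking $q=-1$ and $q=q_0/2$ gives $x=m\sigma^2\log(1/\sigma)+O(\sigma^2)$. For each small $\sigma$, all such points lie in a compact subset of $(0,\infty)$, on which $v$ is continuous. So the maximum is attained, and part (3) is proved.\qed

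\end{document}
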